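# The Approximation Threshold of Edge Dominating Set in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger, Fukunaga, Nagamochi and Parekh gave a $k\theta_k$-approximation for the minimum cost edge dominating set problem in hypergraphs of rank $k$, where $\theta_k$ is the $k$-th harmonic number. We show that this factor is asymptotically optimal. For fixed $k$, it is NP-hard to approximate the problem within $(1-o(1))k\ln k$, where $o(1)$ tends to zero as $k$ grows. More generally, for costs in $[1,W]$ the threshold is $(1\pm o(1))\,k\,(1+\ln\min\{W,k\})$ unless P = NP. The upper bound for small $W$ comes from a new algorithm. Under the Unique Games Conjecture we also obtain exact thresholds. For every $k\ge3$, the threshold for unit costs is $k$, while general costs admit no factor below $2(k-1)$. For every $h\ge3$, the factor $4h/3$ of the same authors for edge cover with degree constraints over subsets of size at most $h$ is optimal.

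**Keywords** edge dominating set, hypergraph, hardness of approximation, integrality gap

## 1 Introduction

Let $H=(V,E)$ be a hypergraph of *rank* $k$, meaning that each hyperedge has at most $k$ vertices. A set $F\subseteq E$ is a *hyperedge dominating set* (HEDS) if every hyperedge shares a vertex with some member of $F$. In the HEDS problem, a cost vector $w\in\mathbb Q_+^E$ is given and a cheapest HEDS is sought. The case $w\equiv1$ is the *cardinality case*.

For graphs, costs do not affect the approximability. Any maximal matching is a 2-approximation in the cardinality case. For general costs, Carr et al. [3] obtained the factor 2.1, which Fujito and Nagamochi [7] and Parekh [14] lowered to 2. Dudycz, Lewandowski and Marcinkowski [6] proved that 2 is optimal even in the cardinality case, assuming the Unique Games Conjecture (UGC) [9].

For hypergraphs, a maximal matching still gives the factor $k$ in the cardinality case. For general costs, Berger, Fukunaga, Nagamochi and Parekh [2, Theorem 9] obtained $k\theta_k=k\ln k+O(k)$. Their algorithm loses a factor $k$ in deciding which vertices to cover, and then a factor $\theta_k$ in covering them.

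Each loss is essentially unavoidable on its own. Vertex cover in hypergraphs of rank $k\ge3$ is NP-hard to approximate within $k-1-\varepsilon$ [5]. The bound rises to $k-\varepsilon$ under the UGC [10], and Karthik C. S. and Minzer [8] recently removed this assumption for $k\ge4$. Set cover with sets of size $k$ is hard to approximate within $\ln k-O(\ln\ln k)$ [15]. To our knowledge, the best lower bound for the HEDS problem has been the factor $k-\varepsilon$ inherited from vertex cover through the reduction in [3]. This left room for a $k$-approximation, as in graphs.

We show that the two losses multiply, and we determine how the second one depends on the costs. Throughout, $k$ and $W$ are fixed and asymptotic notation refers to $k\to\infty$. Let $\gamma_r$ be the integrality gap of weighted set cover with sets of size at most $r$.

*General costs.* It is NP-hard to approximate the HEDS problem in $k$-uniform hypergraphs within
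$$k\,(\ln k-\ln\ln k-\ln\ln\ln k-O(1))$$
(Theorem 4). Under the UGC, every factor below $k\gamma_{k-1}$ is NP-hard for each $k\ge3$, and $k\gamma_{k-1}\ge2(k-1)$ (Theorem 5). Conversely, the optimal cost can be estimated within $k\gamma_{k-1}+\ln\ln k+O(1)$ (Theorem 2).

*Costs in $[1,W]$.* We give a $(k(1+\ln W)+\varepsilon)$-approximation algorithm (Theorem 1), which improves on $k\theta_k$ whenever $W\le k/2$. The better of the two algorithms is optimal up to a factor $1+o(1)$, uniformly in $W$, unless P = NP (Theorem 4).

*Unit costs.* Under the UGC, every factor below $k$ is NP-hard for the cardinality case and for minimum maximal matching in $k$-uniform hypergraphs, for each $k\ge3$ (Theorem 6). Dudycz et al. [6, Section 8] asked for this extension and noted that their construction does not give it.

*Degree constraints over subsets.* Under the UGC, the factor $4h/3$ obtained in [2, Section 6.3] is optimal for each $h\ge3$ (Theorem 8).

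A proof of the UGC has recently been announced [13]. We keep it as an explicit hypothesis where it is used. Theorem 4 does not need it.

Our reduction places many copies of one set cover instance over a hard instance of hypergraph vertex cover. In the no case, almost every copy must be covered entirely. In the yes case, only about a $1/k$ fraction of the elements must be covered, and we arrange that these elements split perfectly into sets. The use of a fractional solution as the distribution underlying a long code is borrowed from Kumar, Manokaran, Tulsiani and Vishnoi [11]. Here the long code is projected, element by element, onto the constructions of [5, 10]. This lets us use their soundness unchanged while keeping the rank equal to $k$.

Section 2 fixes notation, and Section 3 proves two facts about fractional set covers. The upper bounds are in Section 4 and the main lower bounds in Section 5. Section 6 treats the cardinality case and two further problems.

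## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\theta_k=\sum_{j\in[k]}1/j$. For a function $f$ and a finite subset $X$ of its domain, $f(X)=\sum_{x\in X}f(x)$. In a hypergraph, $\delta(v)$ is the set of hyperedges containing $v$, and $\delta(e)$ is the set of hyperedges meeting $e$, including $e$ itself. The union of the members of $F\subseteq E$ is $V(F)$. Thus $F$ is an HEDS exactly when $V(F)$ meets every hyperedge. A *matching* is a set of pairwise disjoint hyperedges.

A *set cover instance* $\mathcal J=(U,\mathcal S,c)$ consists of a nonempty finite set $U$, a family $\mathcal S$ of nonempty sets with union $U$, and costs $c\in\mathbb Q_+^{\mathcal S}$. It has rank $r$ if all its sets have size at most $r$. The minimum cost of a cover is $\mathrm{SC}(\mathcal J)$. If an element may be left uncovered at a penalty $\lambda$, the optimum becomes
$$\mathrm{SC}_\lambda(\mathcal J)=\min_{\mathcal F\subseteq\mathcal S}\Big(c(\mathcal F)+\lambda\,\big|U\setminus\textstyle\bigcup\mathcal F\big|\Big).$$
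We have $\mathrm{SC}_\lambda(\mathcal J)\le \mathrm{SC}(\mathcal J)$, with equality when $\lambda\ge c(\mathcal S)$.

An algorithm *estimates* the optimum within $\rho$ if it outputs a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$. All our lower bounds come from gap reductions, so they apply to estimating the optimum as well as to finding a solution.

## 3 LP relaxations for the HEDS problem and the set cover problem

The relaxation of the HEDS problem used in [2] is
$$\begin{array}{lll}\text{minimize}& w^Tx\\ \text{subject to}& x(\delta(e))\ge1&\text{for each }e\in E,\\ & x\in\mathbb R_+^E.\end{array}\tag{1}$$
For a feasible $x$, put $y(v)=x(\delta(v))$. In a hypergraph of rank $k$,
$$\sum_{v\in e}y(v)\ge1\quad\text{for each }e\in E,\qquad\text{and}\qquad y(V)\le k\,x(E).\tag{2}$$

A *fractional cover* of $\mathcal J$ is a vector $z\in\mathbb R_+^{\mathcal S}$ with $\sum_{S\ni u}z(S)\ge1$ for all $u\in U$. Let $\mathrm{SC}^*(\mathcal J)$ be the minimum cost of a fractional cover. Formally, $\gamma_r$ is the least number such that $\mathrm{SC}(\mathcal J)\le\gamma_r\mathrm{SC}^*(\mathcal J)$ for all instances of rank $r$. By continuity, it suffices to consider positive costs. We have
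$$\frac{2r}{r+1}\le\gamma_r\le\theta_r.\tag{3}$$
The upper bound is due to Lovász [12] and Chvátal [4]. The lower bound is given by the $r$-subsets of an $(r+1)$-set with unit costs.

Random instances are well known to have a logarithmic gap. We need a version that also controls partial covers. Put
$$\ell=\lceil1+\ln k\rceil,\qquad W_k=\Big\lfloor\frac{k}{\ell\ln\ell}\Big\rfloor.$$

**Lemma 1** *For all sufficiently large $k$ and all $1\le W\le W_k$, there is an instance $\mathcal J$ of rank $k-1$ with unit costs such that*
$$\frac{\mathrm{SC}_{W/k}(\mathcal J)}{\mathrm{SC}^*(\mathcal J)}\ge1+\ln W-4\sqrt{W/W_k}-O(1/\ell),$$
*where the implied constant is absolute.*

*Proof* Set
$$r=k-1,\quad \eta=r^{-1/3},\quad s=\lfloor(1-\eta)r\rfloor,\quad D=\ell^3,\quad m=D(k+1).$$
Let $|U|=s(k+1)$. Each element independently chooses a uniformly random $D$-subset of $[m]$, and $S_j$ is the set of elements that chose $j$. Split each $S_j$ into $\lceil|S_j|/r\rceil$ pieces of size at most $r$. These pieces form $\mathcal S$.

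We first bound $\mathrm{SC}^*(\mathcal J)$. If $|S_j|>br$ for an integer $b\ge1$, then $|S_j|-s>(b-1+\eta)r\ge b\eta r$. Hence
$$\lceil|S_j|/r\rceil\le1+\frac{(|S_j|-s)^2}{\eta^2r^2}.$$
The size $|S_j|$ is binomial with mean $s$ and variance at most $r$, so the last term has expectation at most $1/(\eta^2r)=\eta$. By Markov's inequality, with probability at least $1/2$ there are at most $(1+2\eta)m$ pieces. Every element lies in $D$ pieces, counted with multiplicity. Giving each piece the value $1/D$ then shows that
$$\mathrm{SC}^*(\mathcal J)\le(1+2\eta)(k+1).\tag{4}$$

To bound $\mathrm{SC}_{W/k}(\mathcal J)$ from below, we may replace each chosen piece by the set $S_j$ it came from. Fix $ak$ indices in $[m]$, where $0\le a\le\ell$. An element avoids all of them with probability
$$\prod_{j=0}^{D-1}\Big(1-\frac{ak}{m-j}\Big)\ge\Big(1-\frac aD\Big)^D\ge e^{-a}\Big(1-\frac{a^2}{D}\Big)\ge e^{-a}\Big(1-\frac1\ell\Big).$$
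The number $Z$ of uncovered elements is therefore binomial with mean $\nu\ge sk(1-1/\ell)e^{-a}$.

Let $\Lambda=3k\ell\ln\ell$ and $\xi=\frac12\sqrt{W/W_k}\le\frac12$. By the Chernoff bound, with probability at least $1-e^{-\Lambda}$,
$$Z\ge\nu-\sqrt{2\nu\Lambda}\ge(1-\xi)\nu-\frac{\Lambda}{2\xi}.\tag{5}$$
The number of choices of at most $\ell k$ indices is at most
$$\Big(\frac{em}{\ell k}\Big)^{\ell k}=\big(e\ell^2(1+1/k)\big)^{\ell k}\le\frac{e^\Lambda}{3}$$
for large $k$. So there is an outcome in which (4) holds and (5) holds for every such choice. Fix this outcome.

Put $W'=W(1-\xi)(1-1/\ell)s/k$. Since $W\ell\ln\ell/k\le4\xi^2$, inequality (5) gives
$$ak+\frac WkZ\ \ge\ k\big(a+W'e^{-a}-6\xi\big)\ \ge\ k\big(1+\ln W'-6\xi\big).$$
A choice of more than $\ell k$ sets also costs at least the right hand side, because $W'\le k$. Using $\ln(1-\xi)\ge-2\xi$ and $s/k=1-O(\eta)$, we obtain
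$$\mathrm{SC}_{W/k}(\mathcal J)\ge k\big(1+\ln W-8\xi-O(1/\ell)\big).$$
Dividing by (4) loses a further additive $O(\eta\ell)=O(1/\ell)$. □

The next lemma shows that the integrality gap disappears when only a suitably distributed small part of $U$ has to be covered.

**Lemma 2** *Let $\mathcal J=(U,\mathcal S,c)$ have rank $\kappa$, where $\kappa\ge2$ is an integer. Let $p<1$ be rational with $1/\kappa\le p\le1/\kappa+\zeta$. There is a finite set $\Omega$, and for each $\omega\in\Omega$ a set $B_\omega\subseteq U$ and a family $\mathcal S_\omega\subseteq\mathcal S$ covering $B_\omega$, such that for uniformly random $\omega$,*
$$\Pr[u\in B_\omega]=p\ \text{ for each }u\in U,\qquad \mathbb E\,c(\mathcal S_\omega)\le\frac{\mathrm{SC}^*(\mathcal J)}\kappa+2\zeta\,c(\mathcal S).$$

*Proof* Let $z$ be an optimal rational fractional cover, with common denominator $D$. Take $Dz(S)$ copies of each $S$, and delete elements from copies until every element lies in exactly $D$ copies. Each copy now meets at most $\kappa(D-1)$ others. Greedy coloring therefore assigns $\kappa D$ colors to the copies so that copies of equal color are disjoint.

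Choose a color uniformly at random. Let $B$ be the union of the copies of this color, and cover $B$ by their originals. Each element sees exactly $D$ colors, so it lies in $B$ with probability $1/\kappa$. The expected cost is at most $\mathrm{SC}^*(\mathcal J)/\kappa$.

With probability $(p-1/\kappa)/(1-1/\kappa)\le2\zeta$, replace this choice by $B=U$, covered by all of $\mathcal S$. This raises each marginal to $p$. All probabilities are rational, so by repeating outcomes we obtain a uniform distribution on a finite set. □

## 4 An approximation algorithm for bounded costs

Algorithm 1 follows the familiar pattern of sampling and then repairing [1]. The repair is a maximal matching, and its size is controlled by a fractional vertex cover $g$. We choose $g$ to be small on the vertices that sampling is likely to miss.

---

**Algorithm 1** SAMPLE($a$)

**Input:** A hypergraph $H=(V,E)$ of rank $k$, costs $w$ in $[1,W]$, and a rational $a\ge\ln W$.
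**Output:** An HEDS of $H$.

**Step 1:** Find an optimal solution $x$ of (1). For each $v\in V$, set $y(v):=x(\delta(v))$ and $g(v):=\max\{0,\,(1+a)y(v)-a/k\}$.

**Step 2:** Define $\Phi(F):=w(F)+W\,g(V\setminus V(F))$. Let $\tilde F$ contain each $e\in E$ independently with probability $\min\{1,ka\,x(e)\}$. By the method of conditional expectations, find $F$ with $\Phi(F)\le\mathbb E\,\Phi(\tilde F)$.

**Step 3:** Find a maximal matching $M$ among the hyperedges disjoint from $V(F)$, and output $F\cup M$.

---

The conditional expectations in Step 2 are explicit sums of products of rationals, so the algorithm runs in polynomial time. The output is an HEDS because $M$ is maximal.

**Lemma 3** *We have $\sum_{v\in e}g(v)\ge1$ for each $e\in E$, and $W g(v)\exp(-ka\,y(v))\le y(v)$ for each $v\in V$.*

*Proof* By (2), $\sum_{v\in e}g(v)\ge(1+a)-a|e|/k\ge1$. For the second claim, write $y=y(v)$. Since $(ky-1)(y-1/k)\ge0$,
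$$y\exp(a(ky-1))\ge y+ay(ky-1)\ge y+\frac ak(ky-1)=(1+a)y-\frac ak.$$
The left hand side is nonnegative, so it is at least $g(v)$. Now use $W\le\exp(a)$. □

**Theorem 1** *SAMPLE($a$) returns an HEDS of cost at most $k(1+a)$ times the optimum of (1). In particular, for every $\varepsilon>0$, the HEDS problem with rank $k$ and costs in $[1,W]$ can be approximated within $k(1+\ln W)+\varepsilon$.*

*Proof* The members of $M$ are disjoint subsets of $V\setminus V(F)$. Lemma 3 gives $|M|\le g(V\setminus V(F))$, and so $w(F\cup M)\le\Phi(F)$. A vertex $v$ lies outside $V(\tilde F)$ with probability at most $\exp(-ka\,y(v))$. By Lemma 3, (2) and $w\ge1$,
$$\mathbb E\,\Phi(\tilde F)\le ka\,w^Tx+y(V)\le ka\,w^Tx+k\,x(E)\le k(1+a)\,w^Tx.\qquad\square$$

For general costs, the argument of [2] bounds the integrality gap of (1) by $k\gamma_k$. Our lower bound will involve $\gamma_{k-1}$ instead. A small amount of sampling gives an upper bound in the same terms.

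**Theorem 2** *In hypergraphs of rank $k\ge3$, the integrality gap of (1) is at most*
$$k\gamma_{k-1}+1+\ln\frac{k\gamma_{k-1}}{k-1}\ \le\ k\gamma_{k-1}+\ln\ln k+O(1).$$
*Hence the optimal cost can be estimated within this factor in polynomial time.*

*Proof* Let $x$ be optimal for (1), and put $\gamma=\gamma_{k-1}$ and $t=\ln(k\gamma/(k-1))>0$. Let $F$ contain each $e$ independently with probability $\min\{1,tx(e)\}$, and let
$$U=\{v\notin V(F): y(v)\ge1/k\}.$$
By (2), every hyperedge has a vertex with $y(v)\ge1/k$. So $F$ together with any cover of $U$ is an HEDS.

We build a fractional cover of $U$ by sets of size at most $k-1$. If $1\le|e\cap U|\le k-1$, give the set $e\cap U$ the value $kx(e)$. If $|e\cap U|=k$, give each of the $k$ subsets of $e$ of size $k-1$ the value $kx(e)/(k-1)$. Every set derived from $e$ has cost $w(e)$. Each $v\in U$ is covered to extent $ky(v)\ge1$.

The second case requires $F\cap\delta(e)=\emptyset$, which has probability at most $\exp(-t)$. The fractional cover thus has expected cost at most $k\big(1+\exp(-t)/(k-1)\big)w^Tx$. By the definition of $\gamma$,
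$$\mathrm{OPT}\le\Big(t+k\gamma+\frac{k\gamma\exp(-t)}{k-1}\Big)w^Tx=(k\gamma+1+t)\,w^Tx.$$
The second bound in the statement follows from (3). □

## 5 Hardness

We begin by stating what we use from the known reductions to hypergraph vertex cover.

A *$p$-biased hypergraph* $K$ is given by a finite index set $I$, a positive integer $n_i$ and a nonempty finite set $R_i$ for each $i\in I$, and a family of nonempty hyperedges on the vertex set
$$Q=\{(i,A): i\in I,\ A\subseteq R_i\}.$$
It carries the probability measures
$$\pi(i)=\frac{n_i}{\sum_{j\in I} n_j},\qquad \mu(i,A)=\pi(i)\,p^{|A|}(1-p)^{|R_i\setminus A|}.$$

Let $k\ge3$ and $\kappa\in\{k-1,k\}$. We call the pair $(k,\kappa)$ *hard* if the following holds for every $\zeta>0$. There are a rational $p<1$ in $[1/\kappa,1/\kappa+\zeta]$, an integer $R$, and a polynomial time map from 3SAT formulas to $p$-biased hypergraphs of rank $k$, with $|R_i|\le R$ and each $n_i$ written in unary, such that:

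**(Y)** If the formula is satisfiable, there are a set $I_0\subseteq I$ with $\pi(I_0)\ge1-\zeta$ and labels $\sigma_i\in R_i$ for $i\in I$ such that
$$C=\{(i,A)\in Q: i\notin I_0\text{ or }\sigma_i\in A\}$$
meets every hyperedge.

**(N)** If the formula is unsatisfiable, every subset of $Q$ of measure greater than $\zeta$ contains a hyperedge.

**Theorem 3** [5, 10] *For every $k\ge3$, the pair $(k,k-1)$ is hard. Under the UGC, the pair $(k,k)$ is hard.*

The first statement is the construction of Dinur, Guruswami, Khot and Regev [5, Section 4]. Property (Y), with $I_0=I$, is the proof of their Lemma 4.2, and (N) is their Lemma 4.3. The second statement is the construction of Khot and Regev [10, Section 4]. Both papers speak of independent sets, so their sets are the complements of our sets $A$, and their bias is our $1-p$.

The next lemma is the main step of all our reductions except that of Section 6.1.

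**Lemma 4** *Let $(k,\kappa)$ be hard. Fix an instance $\mathcal J=(U,\mathcal S,c)$ of rank $\kappa$ and a number $\zeta>0$. From a 3SAT formula one can compute in polynomial time a set $T$ with $|T|\ge k/\zeta$ and a family $\mathcal D$ of $k$-subsets of $T\times U$ with the following properties.*

*(i) If the formula is satisfiable, there are families $\mathcal F_t\subseteq\mathcal S$ for $t\in T$ such that $\{(t,u):u\in\bigcup\mathcal F_t\}$ meets every member of $\mathcal D$, and*
$$\sum_{t\in T}c(\mathcal F_t)\le|T|\Big(\frac{\mathrm{SC}^*(\mathcal J)}{\kappa}+3\zeta\,c(\mathcal S)\Big).$$

*(ii) If the formula is unsatisfiable, every subset of $T\times U$ with more than $\zeta|T||U|$ elements contains a member of $\mathcal D$.*

*Proof* Let $p$, $R$ and $K$ be given by the definition of a hard pair. Let $\Omega$, $B_\omega$ and $\mathcal S_\omega$ be given by Lemma 2 for this $p$. Note that $|\Omega|$ and $R$ do not depend on the formula.

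For each $i\in I$ and each function $f:R_i\to\Omega$, the set $T$ has
$$\lceil k/\zeta\rceil\; n_i\,|\Omega|^{R-|R_i|}$$
members of *type* $(i,f)$. Thus $T$ has polynomial size. For a uniformly random member of $T$, the index $i$ has distribution $\pi$. Given $i$, the values $f(a)$ for $a\in R_i$ are independent and uniform in $\Omega$.

Define $\varphi:T\times U\to Q$ by
$$\varphi(t,u)=\big(i,\ \{a\in R_i: u\in B_{f(a)}\}\big)\qquad\text{for $t$ of type }(i,f).$$
For fixed $u$ and $i$, the events $u\in B_{f(a)}$ are independent and have probability $p$. Hence $\varphi$ maps the uniform measure on $T\times U$ to $\mu$.

Let $\mathcal D$ consist of all $k$-subsets of $T\times U$ whose image under $\varphi$ contains a hyperedge of $K$. Since $k$ is fixed, $\mathcal D$ can be listed in polynomial time.

*Proof of (i).* Take $I_0$, $\sigma_i$ and $C$ from (Y). For $t$ of type $(i,f)$, let
$$\mathcal F_t=\begin{cases}\mathcal S_{f(\sigma_i)}&\text{if }i\in I_0,\\ \mathcal S&\text{otherwise.}\end{cases}$$
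Given $i\in I_0$, the value $f(\sigma_i)$ is uniform in $\Omega$. The cost bound therefore follows from Lemma 2 and $\pi(I\setminus I_0)\le\zeta$.

Every member of $\mathcal D$ contains a pair $(t,u)$ with $\varphi(t,u)\in C$. Let $t$ have type $(i,f)$. By the definition of $C$, either $i\notin I_0$ or $u\in B_{f(\sigma_i)}$. In both cases $\mathcal F_t$ covers $u$.

*Proof of (ii).* Let $Z\subseteq T\times U$ satisfy $|Z|>\zeta|T||U|$. Then $\mu(\varphi(Z))\ge|Z|/(|T||U|)>\zeta$, so $\varphi(Z)$ contains a hyperedge of $K$ by (N). Choose one preimage in $Z$ for each of its at most $k$ vertices. Since $|Z|\ge k$, these preimages extend to a $k$-subset of $Z$, and this subset belongs to $\mathcal D$. □

To obtain an HEDS instance, we turn the members of $\mathcal D$ into expensive hyperedges and the copies of the sets in $\mathcal S$ into cheap ones. The cheap hyperedges must be dominated too. As in [3], we give them a common vertex, which is why $\mathcal J$ must now have rank $k-1$.

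**Lemma 5** *Let $(k,\kappa)$ be hard, let $W\ge1$ be rational, and let $\mathcal J$ have rank $k-1$ and costs in $[1,W]$. For every $\varepsilon>0$, it is NP-hard to approximate the HEDS problem in $k$-uniform hypergraphs with costs in $[1,W]$ within*
$$\kappa\,\frac{\mathrm{SC}_{W/k}(\mathcal J)}{\mathrm{SC}^*(\mathcal J)}-\varepsilon.$$

*Proof* Since $k-1\le\kappa$, Lemma 4 applies. Let $H$ have the vertex set $(T\times U)\cup\{z_1,\dots,z_k\}$ and the following hyperedges:

- $e_0=\{z_1,\dots,z_k\}$, of cost 1;
- $e_{t,S}=(\{t\}\times S)\cup\{z_1,\dots,z_{k-|S|}\}$, of cost $c(S)$, for each $t\in T$ and $S\in\mathcal S$;
- the members of $\mathcal D$, each of cost $W$.

Then $H$ is $k$-uniform, and each $e_{t,S}$ contains $z_1$.

Suppose that the formula is satisfiable. Choose $e_0$ and all $e_{t,S}$ with $S\in\mathcal F_t$. The hyperedge $e_0$ dominates all hyperedges of the first two kinds, and $\mathcal D$ is dominated by Lemma 4(i). Since $1\le\zeta|T|c(\mathcal S)$,
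$$\mathrm{OPT}\le|T|\Big(\frac{\mathrm{SC}^*(\mathcal J)}\kappa+4\zeta\,c(\mathcal S)\Big).\tag{6}$$

Suppose that the formula is unsatisfiable, and let $F$ be any HEDS. Put
$$\mathcal G_t=\{S:e_{t,S}\in F\},\qquad b_t=\big|U\setminus\textstyle\bigcup\mathcal G_t\big|,\qquad d=|F\cap\mathcal D|.$$
The set $(T\times U)\setminus V(F)$ contains no member of $\mathcal D$, so it has at most $\zeta|T||U|$ elements by Lemma 4(ii). Each member of $F\cap\mathcal D$ covers $k$ vertices. Hence $\sum_tb_t\le kd+\zeta|T||U|$, and
$$\begin{aligned}w(F)&\ge\sum_{t\in T}c(\mathcal G_t)+Wd\\&\ge\sum_{t\in T}\Big(c(\mathcal G_t)+\frac Wkb_t\Big)-\frac Wk\zeta|T||U|\\&\ge|T|\Big(\mathrm{SC}_{W/k}(\mathcal J)-\frac{\zeta W|U|}k\Big).\end{aligned}\tag{7}$$
The instance $\mathcal J$ and the number $W$ were fixed before $\zeta$. As $\zeta\to0$, the ratio of the bounds (7) and (6) therefore tends to $\kappa\,\mathrm{SC}_{W/k}(\mathcal J)/\mathrm{SC}^*(\mathcal J)$. □

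Combining Lemmas 1 and 5 gives our main result.

**Theorem 4** *For every sufficiently large fixed $k$, it is NP-hard to approximate the HEDS problem in $k$-uniform hypergraphs within each of the following factors. Here $W$ is a fixed rational, and all implied constants are absolute.*

*(a) $k(\ln k-\ln\ln k-\ln\ln\ln k-O(1))$, even if every cost is $1$ or $W_k$.*

*(b) $k(1+\ln W-O(1/\ln k))$, for costs in $[1,W]$, where $1\le W\le\sqrt k$.*

*(c) $\big(1-O(\ln\ln k/\ln k)\big)\,k\,(1+\ln\min\{W,k\})$, for costs in $[1,W]$, where $W\ge1$ is arbitrary.*

*Proof* For $W\le W_k$, apply Lemma 5 with $\kappa=k-1$ to the instance of Lemma 1. Only the costs 1 and $W$ occur. Since $(1+\ln W)/k=O(1/\ell)$, we obtain the factor
$$k\Big(1+\ln W-4\sqrt{W/W_k}-O(1/\ell)\Big).\tag{8}$$
Taking $W=W_k$ gives (a). If $W\le\sqrt k$, then $\sqrt{W/W_k}=O(1/\ell)$, which gives (b).

Statement (c) follows from (b) if $W\le\sqrt k$. If $\sqrt k<W\le W_k$, it follows from (8), because the error terms in the parentheses are $O(1)$ while $\ln W>\frac12\ln k$. If $W>W_k$, it follows from (a). □

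Theorem 1 and the factor $k\theta_k\le k(1+\ln k)$ of [2] match (c) up to a factor $1+o(1)$. Moreover, unless P = NP, no relaxation solvable in polynomial time has an integrality gap below the factor in (a). This includes every strengthening of (1) by polynomially separable valid inequalities.

For individual values of $k$, we have the following bounds.

**Theorem 5** *Let $k\ge3$ and $\varepsilon>0$. It is NP-hard to approximate the HEDS problem in $k$-uniform hypergraphs within $(k-1)\gamma_{k-1}-\varepsilon$. Under the UGC, the same holds for $k\gamma_{k-1}-\varepsilon$, and in particular for $2(k-1)-\varepsilon$.*

*Proof* Choose $\mathcal J$ of rank $k-1$ with positive costs and with $\mathrm{SC}(\mathcal J)/\mathrm{SC}^*(\mathcal J)>\gamma_{k-1}-\varepsilon/(2k)$. Scale the costs to be at least 1, and put $W=k\,c(\mathcal S)$. Then $\mathrm{SC}_{W/k}(\mathcal J)=\mathrm{SC}(\mathcal J)$. Apply Theorem 3 and Lemma 5 with $\varepsilon/2$ in place of $\varepsilon$. The last claim follows from (3). □

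By Theorems 2 and 5, if the UGC holds and P ≠ NP, the threshold for estimating the optimal cost lies between $k\gamma_{k-1}$ and $k\gamma_{k-1}+\ln\ln k+O(1)$.

## 6 Some related problems

### 6.1 The cardinality case and minimum maximal matching

Every maximal matching $M$ is an HEDS. It also satisfies $|M|\le|V(F)|\le k|F|$ for every HEDS $F$. So the factor $k$ is achievable both for the cardinality case and for finding a smallest maximal matching.

Lemma 5 cannot reach this factor, because the common vertex wastes one place in each cheap hyperedge. Instead we follow the plan of Dudycz et al. [6] and add hyperedges so that the intended vertex cover has a perfect matching. Their matching uses Hamiltonian cycles in bipartite Kneser graphs. Ours comes from a product distribution, which works for every $k$.

**Theorem 6** *Let $k\ge3$ and $\varepsilon>0$. In $k$-uniform hypergraphs, the cardinality HEDS problem and the minimum maximal matching problem are NP-hard to approximate within $k-1-\varepsilon$. Under the UGC, they are NP-hard to approximate within $k-\varepsilon$.*

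*Proof* Let $(k,\kappa)$ be hard, and take $p$, $R$ and $K$ for a small $\zeta>0$. Since $p\ge1/k$, we can define a random set $B\subseteq[k]$ as follows. With probability $(p-1/k)/(1-1/k)$ it equals $[k]$, and otherwise it is a uniformly random singleton. Then $B$ is never empty, and $\Pr[j\in B]=p$ for each $j\in[k]$. Let $q$ be a common denominator of $p$ and the probabilities of the outcomes of $B$. Put
$$n=\lceil1/\zeta\rceil\,k\,q^{R+1}\sum_{i\in I}n_i.$$

The hypergraph $H$ has $n\mu(i,A)$ copies of each $(i,A)\in Q$, and hence $n$ vertices. A set of $k$ vertices is a hyperedge if either

- their originals include a hyperedge of $K$, or
- their originals are $(i,A_1),\dots,(i,A_k)$ for a single $i$, and $A_1\cup\dots\cup A_k=R_i$.

Suppose that the formula is unsatisfiable. Since $\zeta n\ge k$, the argument for Lemma 4(ii) shows that every set of more than $\zeta n$ vertices contains a hyperedge. So every HEDS, and in particular every maximal matching, has at least $(1-\zeta)n/k$ members.

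Suppose that the formula is satisfiable, and let $\tilde C$ be the set of copies of members of the set $C$ in (Y). It meets all hyperedges of the first kind. It also meets those of the second kind, since some $A_j$ contains $\sigma_i$. We partition $\tilde C$ into hyperedges of the second kind.

Fix $i$, and let $C_i$ be the set of members of $C$ with first coordinate $i$. Draw independent copies $B_a$ of $B$ for $a\in R_i$. If $i\in I_0$, replace $B_{\sigma_i}$ by $[k]$. Let
$$A_j=\{a\in R_i:j\in B_a\}\qquad\text{for }j\in[k],$$
and let $\nu_i$ be the distribution of $(A_1,\dots,A_k)$. The sets $A_j$ always have union $R_i$. Moreover, each $(i,A_j)$ is distributed according to $\mu$ conditioned on $C_i$.

For each tuple $(A_1,\dots,A_k)$, form
$$\frac nk\,\mu(C_i)\,\nu_i(A_1,\dots,A_k)$$
groups of $k$ places, with the $j$-th place reserved for a copy of $(i,A_j)$. This number is an integer by the choice of $n$, since $\mu(C_i)$ is $p\,\pi(i)$ or $\pi(i)$. The total number of places reserved for $(i,A)\in C_i$ is
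$$\sum_{j=1}^k\frac nk\,\mu(C_i)\,\frac{\mu(i,A)}{\mu(C_i)}=n\mu(i,A),$$
which is exactly its number of copies. No places are reserved for pairs outside $C$.

Filling the places bijectively, for all $i$, gives a matching $M$ with $V(M)=\tilde C$. This matching is maximal because $\tilde C$ meets every hyperedge. Its size is $n\mu(C)/k\le(1/\kappa+2\zeta)n/k$.

The ratio between the two cases tends to $\kappa$ as $\zeta\to0$, and Theorem 3 completes the proof. □

Since $2(k-1)>k$ for $k\ge3$, Theorem 5 shows that, if the UGC holds and P ≠ NP, costs make the problem strictly harder to approximate in every rank above two.

### 6.2 Demands in $\{0,1\}$

Suppose that each hyperedge has a demand $b(e)\in\{0,1\}$, and only those with $b(e)=1$ have to be dominated. The common vertex is then unnecessary, and the upper and lower bounds coincide.

**Theorem 7** *Let $k\ge3$. In hypergraphs of rank $k$ with demands in $\{0,1\}$, the optimal cost is at most $k\gamma_k$ times the optimum of the natural LP relaxation. Under the UGC, it is NP-hard to estimate the optimal cost within $k\gamma_k-\varepsilon$, for every $\varepsilon>0$.*

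*Proof* The upper bound is the argument of [2]. Let $x$ be optimal for (1) with only the constraints of demand 1. The vertices with $y(v)\ge1/k$ meet every hyperedge of demand 1, and $kx$ is a fractional cover of these vertices.

For the lower bound, take $\mathcal J$ of rank $k$ with positive costs and gap close to $\gamma_k$, and apply Lemma 4 with $\kappa=k$. Give each $\{t\}\times S$ cost $c(S)$ and demand 0, padding it to size $k$ with new vertices of its own. Give each member of $\mathcal D$ cost $W=k\,c(\mathcal S)$ and demand 1. If a hyperedge arises in both ways, keep one copy with cost $c(S)$ and demand 1.

In the satisfiable case, Lemma 4(i) gives a solution of cost at most $|T|(\mathrm{SC}^*(\mathcal J)/k+3\zeta c(\mathcal S))$. In the unsatisfiable case, (7) holds with $d$ counting the chosen hyperedges of cost $W$. Since $\mathrm{SC}_{W/k}(\mathcal J)=\mathrm{SC}(\mathcal J)$, letting $\zeta\to0$ proves the claim. □

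### 6.3 Edge cover with degree constraints over subsets

This problem was introduced in [2]. The input is a graph with edge costs and capacities, together with a family of vertex sets, each of size at most $h$ and each with a demand. We seek a cheapest multiset of edges, within the capacities, in which the degrees in every given set sum to at least its demand. Section 6.3 of [2] obtains the factor $4h/3$.

**Theorem 8** *Let $h\ge3$ and $\varepsilon>0$. This problem is NP-hard to approximate within $4(h-1)/3-\varepsilon$. Under the UGC, it is NP-hard to approximate within $4h/3-\varepsilon$. Both statements hold when the graph is a disjoint union of triangles, all costs and demands are 1, and all capacities are infinite.*

*Proof* Let $\mathcal J$ consist of the three edges of a triangle with unit costs, so that $\mathrm{SC}^*(\mathcal J)=3/2$. Apply Lemma 4 with $k=h$. Place a triangle on $\{t\}\times U$ for each $t\in T$, and give each member of $\mathcal D$ demand 1. A multiset of edges is feasible exactly when its endpoints meet every member of $\mathcal D$.

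In the satisfiable case, there is a solution of cost at most $|T|(3/(2\kappa)+9\zeta)$. In the unsatisfiable case, every solution leaves at most $3\zeta|T|$ vertices uncovered. At least $(1-3\zeta)|T|$ triangles are then covered entirely, and each of them uses at least two edges. The ratio tends to $4\kappa/3$ as $\zeta\to0$. Now apply Theorem 3. □

## 7 Conclusion

Unless P = NP, the factor $k\theta_k$ of Berger, Fukunaga, Nagamochi and Parekh can be improved only in its lower order terms. The logarithm is caused by the costs: as their range $W$ grows from 1 to $k$, the threshold is $(1\pm o(1))k(1+\ln W)$.

The exact threshold for general costs and a given $k$ remains open. For $k=3$, it lies between $4$ and $11/2$ if the UGC holds and P ≠ NP. The value $k\gamma_{k-1}$ is the correct answer for graphs under the same assumptions, and it would be interesting to know whether it is correct in every rank.
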